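# The Optimal Width for Uniform Generalization in Deep Random Feature Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vakili et al. (2021) proved uniform generalization bounds for infinitely wide networks with activation $\max(0,u)^s$ on the sphere $\mathbb S^{d-1}$. We determine how narrow the last hidden layer can be if their random feature bound is to remain true. With at least three layers, $m$ random neurons approximate the whole unit ball of the reproducing kernel Hilbert space (RKHS) with uniform error $O(m^{-\frac{d+2s}{2d-2}})$, using bounded output weights. No linear space of dimension $m$ does better, so a standard random initialization produces an optimal subspace of Kashin type. Two layer networks with fixed inner weights lose a power of $m$, even on targets that lie in the RKHS at every depth. Squared loss training loses more: it needs a width equal to the maximal information gain, up to logarithms. The optimal width is that quantity raised to the power $\frac{2s+1}{d+2s}$, again up to logarithms.

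## 1 Introduction

Kernel descriptions of neural networks give explicit generalization bounds by sending the number of trained weights to infinity. Suppose we observe $y_i=f(x_i)+\epsilon_i$ for $i\le n$, where $f$ lies in the RKHS of the random feature (RF) kernel on $\mathbb S^{d-1}$. Vakili et al. (2021) showed that kernel ridge regression on greedily collected inputs satisfies

$$\sup_x|f(x)-\hat f_n(x)|=\tilde O\big(n^{-\frac{2s+1}{2d+4s}}\big).$$

They measure complexity by the maximal information gain (MIG), $\gamma(n)=\tilde O(n^{\frac{d-1}{d+2s}})$. They also show that the RKHS is the same at every depth, apart from a parity constraint for two layers.

We ask how many trained weights this bound requires. Their results suggest two guesses: that the answer is the MIG, and that depth is irrelevant. We show that the first guess is correct for squared loss training of multilayer networks, and that both guesses fail in general.

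### 1.1 Contributions

Our main result, Theorem 1, shows that the last hidden layer of a random network with $l\ge3$ layers attains the Kolmogorov width of the RKHS ball in the uniform norm. There is no logarithmic loss, and the failure probability is exponentially small. Theorem 2 gives the matching lower bound and a larger one for two layers. Theorems 3 and 4 determine the width needed by squared loss training. Table 1 collects the exponents.

**Table 1.** The error due to having $m$ trained weights, and the number needed for the bound of Vakili et al. Logarithms are omitted in the last column and the last row.

| Model | Error due to width | Width needed |
|---|---|---|
| $l\ge3$, best output weights | $\asymp m^{-\frac{d+2s}{2d-2}}$ | $\asymp n^{\frac{(2s+1)(d-1)}{(d+2s)^2}}$ |
| $l=2$, any output weights | $\gtrsim m^{-\frac{d+2s-1}{2d-2}}$ | $\gtrsim n^{\frac{(2s+1)(d-1)}{(d+2s)(d+2s-1)}}$ |
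| $l\ge3$, squared loss | $\asymp m^{-\frac{2s+1}{2d-2}}$ | $\asymp n^{\frac{d-1}{d+2s}}$ |

For ReLU on $\mathbb S^2$, the three errors are $m^{-5/4}$, $m^{-1}$ and $m^{-3/4}$. The main text gives proof sketches, and the appendices give full proofs.

## 2 Random Feature Networks of Finite Width

Fix integers $d\ge2$, $s\ge1$ and $l\ge2$, and write

$$\mathbb S=\mathbb S^{d-1},\qquad D=d-1,\qquad \nu=s+\tfrac12,\qquad r=\nu+\tfrac D2 .$$

Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,s,l$. Further notation is in Appendix A.

### 2.1 The Model

Let $a_s(u)=\max(0,u)^s$ and $c_s^2=2/(2s-1)!!$. Let $\kappa_s(u)=c_s^2\,\mathbb E[a_s(g)a_s(g')]$, where $g,g'$ are standard Gaussians with correlation $u$. The RF kernel of a bias-free network with $l$ layers is $\kappa^l(x^\top x')$, where $\kappa^1(u)=u$ and $\kappa^l=\kappa_s\circ\kappa^{l-1}$.

We give the last hidden layer width $m$ and keep the earlier, untrained layers infinitely wide. Proposition 1 removes this idealization for $l=3$. The preactivations of the last hidden layer are then independent copies $Z_1,\dots,Z_m$ of the centered Gaussian field $Z$ with covariance $\kappa^{l-1}$. The network computes

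$$\frac1m\sum_{j=1}^m v_j\phi_j(x),\qquad \phi_j=c_s\,a_s(Z_j),$$

and only the $v_j$ are trained. We write $\phi=c_sa_s(Z)$, so that $\mathbb E[\phi(x)\phi(x')]=\kappa^l(x^\top x')$.

### 2.2 The RKHS

Let $\mathcal H_l$ be the RKHS of $\kappa^l$, and let $\tilde\lambda_k$ be the eigenvalue of $\kappa^l$ on spherical harmonics of degree $k$. We use the following known estimates (Bach, 2017a, Appendix D; Bietti and Bach, 2021; Vakili et al., 2021, Proposition 1 and Theorem 1):

$$\begin{aligned}&\tilde\lambda_k\lesssim(1+k)^{-2r}&&\text{for all } k,\\ &\tilde\lambda_k\gtrsim(1+k)^{-2r}&&\text{if } l\ge3,\ \text{or } k\le s,\ \text{or } k\not\equiv s \pmod 2.\end{aligned}\tag{1}$$

Define the Sobolev norm by $\|f\|_{H^r}^2=\sum_k(1+k)^{2r}\|f_k\|_{L^2}^2$, where $f_k$ is the component of degree $k$. By (1), $\mathcal H_l=H^r$ with equivalent norms when $l\ge3$. The two norms are equivalent at every depth $l\ge2$ on the subspace

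$$H^r_*=\{f\in H^r: f(-x)=(-1)^{s+1}f(x)\}.$$

All our lower bounds use targets in $H^r_*$, so none of them comes from the parity constraint.

## 3 Uniform Approximation of the RKHS

### 3.1 Multilayer Networks

**Theorem 1.** *Let $l\ge3$. With probability at least $1-e^{-cm}$, the following holds for all $f\in H^r$ simultaneously. There are output weights with $\max_j|v_j|\le C\|f\|_{H^r}$ such that*

$$\Big\|f-\frac1m\sum_{j=1}^mv_j\phi_j\Big\|_\infty\le C\,m^{-r/D}\,\|f\|_{H^r}.$$

*Proof Sketch.* By duality, we must show that the neurons detect every signed measure $\mu$ whose $H^{-r}$ norm exceeds $Cm^{-r/D}$ times its total variation. The main step is that a single neuron detects any given measure with constant probability.

**Lemma 1.** *Let $l\ge3$. There are $\theta,p>0$ such that every finite signed measure $\mu$ on $\mathbb S$ satisfies*

$$\mathbb P\big(|\mu(\phi)|\ge\theta\,\|\mu\|_{H^{-r}}\big)\ge p .$$

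The lemma uses the fact that the RKHS does not grow with depth. The RKHS of the preceding layer is the Cameron–Martin space of $Z$, so $Z$ can be shifted at bounded cost in directions as rough as the targets. We choose a shift that leaves the zero set of $Z$ in place, and along it $\mu(\phi)$ is a polynomial. The small ball method and a decomposition by frequency then treat all measures at once. See Appendices B and C. □

Because the output weights are bounded, the result is stable under perturbation of the neurons.

**Proposition 1.** *Let $l=3$, and replace $Z_j$ by*

$$\hat Z_j(x)=\frac{c_s}{\sqrt M}\sum_{i=1}^M V_{ji}\,a_s(w_i^\top x),$$

*where all weights are independent standard Gaussians. If $M\ge m^{C}$, the conclusion of Theorem 1 holds with probability at least $1-C/m$.*

The proof is in Appendix D.

### 3.2 Lower Bounds

In the next theorem, the target is fixed before the features are drawn.

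**Theorem 2.** *Let $V$ be a random subspace of $C(\mathbb S)$ with any distribution. In each case below, there is a deterministic $f\in H^r_*$ with $\|f\|_{H^r}\le1$ for which the bound holds with probability at least $1/2$.*

*(a) If $\dim V\le m$, then $\inf_{g\in V}\|f-g\|_\infty\ge c\,m^{-r/D}$.*

*(b) If $V$ is spanned by $m$ functions $a_s(w_j^\top x)$, then $\inf_{g\in V}\|f-g\|_\infty\ge c\,m^{-(r-1/2)/D}$.*

*Proof Sketch.* Part (a) is the classical dimension count. For (b), the inner weights miss a double cone of aperture about $m^{-1/D}$. A linear change of variables produces a measure of bounded variation that annihilates every neuron outside this cone. See Appendix E. □

**Remark 1.** In $L^2$, two layers with well distributed fixed weights already attain $m^{-r/D}$ (Liu et al., 2025). The effect of depth in Theorems 1 and 2 is therefore invisible both in the RKHS and in the mean square error.

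## 4 The Width Needed for Uniform Generalization

We adopt the assumptions of Vakili et al. The target satisfies $\|f\|_{\mathcal H_l}\le B$. The noise terms are $R$-sub-Gaussian and independent of each other and of the network. Constants in upper bounds may also depend on $B$, $R$ and a fixed regularization parameter $\lambda>0$.

### 4.1 Training with the Squared Loss

Let $Y_n$ be the vector of labels. We call a training rule *spectral of width $m$* if it outputs $\hat f=SY_n+f_0$, where:

- the inputs $x_i$, the linear map $S$ and the function $f_0$ are chosen without seeing the labels, though they may depend on the network;
- the matrix $\mathbf H$ of the map $y\mapsto((Sy)(x_i))_{i\le n}$ is symmetric, has rank at most $m$, and satisfies $0\preceq\mathbf H\preceq\mathbf I$.

Ridge regression on any $m$ features with a prescribed penalty is such a rule. So is gradient flow on the squared loss, stopped at a prescribed time or run to convergence.

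**Theorem 3.** *For every spectral rule of width $m$, there is a deterministic $f\in H^r_*$ with $\|f\|_{H^r}\le1$ such that, with probability at least $1/4$,*

$$\|f-\hat f\|_\infty\ge c\,m^{-\nu/D}(\log 2n)^{-r}.$$

*This holds even without noise.*

*Proof Sketch.* Since $\operatorname{tr}\mathbf H\le m$, most of $32m$ disjoint regions carry little leverage. The rule flattens a bump placed in such a region. See Appendix F. □

For the converse, let $\sigma_i^2$ be the posterior variance of $\kappa^l$ after $i$ inputs, with noise variance $\lambda^2$. We use the inputs of Vakili et al., $x_i\in\arg\max_x\sigma_{i-1}(x)$. Let $\hat f_{n,m}$ be kernel ridge regression with parameter $\lambda^2$ and the finite width kernel $\frac1m\sum_j\phi_j(x)\phi_j(x')$.

**Theorem 4.** *Let $l\ge3$, let $n$ be sufficiently large, and let $m\ge n^{D/(2r)}(\log n)^{s+2}$. With probability at least $1-C/m$,*

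$$\|f-\hat f_{n,m}\|_\infty\le C\,n^{-\nu/(2r)}\sqrt{\log m}.$$

*Proof Sketch.* Lemma 1 compares the finite and infinite width kernel matrices. The greedy inputs visit every cap of radius $Cn^{-1/(2r)}$ often, which turns this comparison into a uniform bound. See Appendix G. □

### 4.2 The Optimal Width

Put $\mathcal E_n=n^{-\nu/(2r)}\sqrt{\log n}$. This is the bound of Vakili et al. with a slightly smaller logarithmic factor.

**Corollary 1.** *If $l\ge3$ and $m\ge\mathcal E_n^{-D/r}$, the output weights can be chosen from the data so that the uniform error is $O(\mathcal E_n)$ with probability tending to one.*

*Conversely, suppose that a rule for the output weights has error $O(\mathcal E_n)$ with probability greater than $3/4$, uniformly over targets in the unit ball of $\mathcal H_l$. Then:*

- *$m\gtrsim\mathcal E_n^{-D/r}$ in all cases;*
- *$m\gtrsim\mathcal E_n^{-D/(r-1/2)}$ if $l=2$;*
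- *$m\gtrsim n^{D/(2r)}(\log n)^{-C}$ if the rule is spectral.*

*Proof.* Compute the estimate $\tilde f=\hat f_{n,n}$ of Theorem 4 with an auxiliary network. Let $\hat f$ be a best uniform approximation to $\tilde f$ from $V=\operatorname{span}(\phi_1,\dots,\phi_m)$; finding it is a convex problem. Then

$$\|f-\hat f\|_\infty\le2\|f-\tilde f\|_\infty+\inf_{g\in V}\|f-g\|_\infty,$$

and Theorems 1 and 4 apply. The converse statements follow from Theorems 2 and 3. □

## 5 Discussion

Kashin (1977) showed that Sobolev Hilbert balls have Kolmogorov widths of the same order in the uniform norm as in $L^2$. See Brown and Dai (2005) for the sphere. Gaussian subspaces are a standard tool in this subject (Pajor and Tomczak-Jaegermann, 1986), and Mathé (1991) and Kunsch (2018) used Gaussian randomization for uniform approximation. Expansions with uniformly bounded coefficients are the Kashin representations of Lyubarskii and Vershynin (2010). Our proof uses these ideas together with the small ball method of Mendelson (2015) and Koltchinskii and Mendelson (2015). The new point is that the nonlinear features of a randomly initialized network have this optimality exactly when $l\ge3$.

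For random features, Rahimi and Recht (2008) proved uniform approximation at the Monte Carlo rate $m^{-1/2}$. Chen et al. (2023) developed the duality between approximation and estimation that we also use. Takhanov (2024) studied approximation of the RKHS by multilayer random features. We know of the exponent $r/D$ for these activations in two earlier settings. Liu et al. (2025) obtain it in $L^2$ with fixed inner weights, losing a logarithm when the weights are random. Siegel (2023) obtains it in the uniform norm with inner weights chosen for the target. Theorem 1 obtains it in the uniform norm with one random draw for all targets.

In mean square error, ridge regression is known to succeed with roughly as many features as a suitable effective dimension (Bach, 2017b; Rudi and Rosasco, 2017). Theorem 4 follows their approach of comparing kernel matrices. Ballarin et al. (2026) give uniform upper bounds for ridge regression on random weight networks. Janz et al. (2026) determined the order of the MIG for Matérn kernels, so removing a logarithm from the MIG is not a contribution of this paper.

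Our results have limitations. They count trained weights, and the untrained layers may be much wider than $m$. They concern the RF model rather than the neural tangent model. The constants are not uniform in $d$, $s$ or $l$. For two layers, we prove only a lower bound.

## A Notation and Standard Facts

The sphere carries its uniform probability measure and geodesic distance. For a finite signed measure $\mu$, we write $\mu(f)=\int f\,d\mu$, and $\|\mu\|_{TV}$ for its total variation. We set $\|\mu\|_{H^{-r}}=\sup\{\mu(f):\|f\|_{H^r}\le1\}$. Since $r>D/2$, we have $\|\mu\|_{H^{-r}}\lesssim\|\mu\|_{TV}$. The harmonics of degree $k$ span a space of dimension $N_k\asymp(1+k)^{D-1}$.

**Frequency decomposition.** Fix a smooth $\eta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $i\ge0$, let $P_i$ multiply the component of degree $k$ by $\eta(k/2^i)$. Put $\Delta_i=P_{i+1}-P_i$. We use three standard facts (Dai and Xu, 2013, Chapters 2 and 4).

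- $P_i$ is convolution with a zonal kernel whose $L^1$ norm is bounded uniformly in $i$.
- Jackson's inequality holds: $\|(I-P_i)g\|_\infty\lesssim2^{-is}\|g\|_{C^{s-1,1}}$.
- Bernstein's inequality holds: a spherical polynomial $g$ of degree at most $N$, with $N\ge1$, is $N\|g\|_\infty$-Lipschitz and satisfies $\|g\|_{C^s}\lesssim N^s\|g\|_\infty$.

Since $\sum_{k>2^i}N_k(1+k)^{-2r}\lesssim2^{-2i\nu}$, the addition theorem and (1) give

$$\mathbb E|(I-P_i)\phi(x)|^2\lesssim2^{-2i\nu},\qquad\|(I-P_i)f\|_\infty\lesssim2^{-i\nu}\|f\|_{H^r}.\tag{2}$$

**Regularity of the neurons.** Let $l\ge3$. Applying (1) to $\kappa^{l-1}$ shows that $\Delta_iZ(x)$ has variance $O(2^{-2i\nu})$. By Bernstein's inequality, $\|\Delta_iZ\|_\infty$ is at most twice the maximum over a net of $O(2^{iD})$ points. Hence $\mathbb E\|\Delta_iZ\|_{C^s}\lesssim2^{-i/2}\sqrt{i+1}$, which is summable. So $Z\in C^s$ almost surely, and $\|Z\|_{C^s}$ has Gaussian tails by Fernique's theorem. With $L=\|Z\|_{C^s}^s$, the chain rule and Jackson's inequality give

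$$\|\phi\|_{C^{s-1,1}}\lesssim L,\qquad\|(I-P_i)\phi\|_\infty\lesssim L\,2^{-is}.\tag{3}$$

**Gaussian shifts** (Bogachev, 1998). For $\Psi\in\mathcal H_{l-1}$, we have $\mathbb P(\|Z-\Psi\|_\infty\le1)>0$. For every Borel set $F\subset C(\mathbb S)$, the Cameron–Martin formula and Cauchy–Schwarz give

$$\mathbb P(Z+\Psi\in F)^2\le\exp\big(\|\Psi\|^2_{\mathcal H_{l-1}}\big)\,\mathbb P(Z\in F).\tag{4}$$

## B Proof of Lemma 1

We may assume $\|\mu\|_{H^{-r}}=1$. No constant below depends on $\mu$.

**Choosing a direction.** Fix a finite cover of $\mathbb S$ by caps $\{x:z^\top x>3/4\}$ and a subordinate smooth partition of unity $(\chi_z)$. Fix smooth functions $\tilde\chi_z$ that equal $1$ on these caps and are supported in $U_z=\{x:z^\top x>1/2\}$.

Take $f$ with $\|f\|_{H^r}=\mu(f)=1$. For some $z$, we have $|\mu(\chi_zf)|\gtrsim1$. Also $\|\chi_zf\|_{H^r}\lesssim1$. The polynomial

$$\tau\mapsto\mu\big((\tilde\chi_z+\tau\chi_zf)^s\big)$$

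has degree at most $s$ and linear coefficient $s\,\mu(\chi_zf)$. All norms on polynomials of degree at most $s$ are equivalent. So for some $\tau\in[-1,1]$, the function $\psi=\tilde\chi_z+\tau\chi_zf$ satisfies

$$\operatorname{supp}\psi\subset U_z,\qquad\|\psi\|_{H^r}\lesssim1,\qquad|\mu(\psi^s)|\ge b_0,$$

where $b_0>0$ is a constant.

Put $\Psi(x)=\psi(x)+(-1)^{s+1}\psi(-x)$, which lies in $H^r_*$. Since $l-1\ge2$, (1) gives $\|\Psi\|_{\mathcal H_{l-1}}\le A$ for a constant $A$. As $\kappa^{l-1}(1)=1$, we also have $\|\Psi\|_\infty\le A$.

**An event on which the shift is polynomial.** By (1) with $k=1$, linear functions belong to $\mathcal H_{l-1}$. Hence the event

$$E=\Big\{\sup_x|Z(x)-(2A+2)z^\top x|\le1\Big\}$$

has probability $p_0>0$. By rotational invariance, $p_0$ does not depend on $z$.

On $E$, we have $Z>A$ on $U_z$ and $Z<-A$ on $-U_z$. Thus, for $t\in[0,1]$, the function $a_s(Z+t\Psi)$ equals $(Z+t\psi)^s$ on $U_z$ and equals $a_s(Z)$ elsewhere. It follows that

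$$Q(t)=\mu\big(a_s(Z+t\Psi)\big)$$

is a polynomial of degree $s$ on $[0,1]$, with leading coefficient $\mu(\psi^s)$.

The $s$-th difference of $Q$ with step $1/s$ equals $s!\,s^{-s}\mu(\psi^s)$. So on $E$, we have $|Q(t)|\ge b_1:=s!\,(2s)^{-s}b_0$ for at least one $t\in\{0,1/s,\dots,1\}$. Some deterministic $t$ in this set therefore satisfies $\mathbb P(|Q(t)|\ge b_1)\ge p_0/(s+1)$. Applying (4) to $t\Psi$ gives

$$\mathbb P\big(|\mu(a_s(Z))|\ge b_1\big)\ge e^{-A^2}\Big(\frac{p_0}{s+1}\Big)^2.\qquad\square$$

## C Proof of Theorem 1

We use the following form of the small ball method.

**Lemma 2** (after Mendelson, 2015). *Let $\xi,\xi_1,\dots,\xi_m$ be i.i.d. random continuous functions, and let $\omega_j$ be independent random signs. Put $G=m^{-1/2}\sum_j\omega_j\xi_j$. Let $\mathcal M$ be a bounded set of measures such that $\mathbb P(|\mu(\xi)|\ge\theta)\ge p$ for all $\mu\in\mathcal M$, and*

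$$W:=\mathbb E\sup_{\mu\in\mathcal M}|\mu(G)|\le\theta p\sqrt m/8.$$

*Then, with probability at least $1-e^{-p^2m/8}$, every $\mu\in\mathcal M$ satisfies $\frac1m\sum_j|\mu(\xi_j)|\ge\theta p/2$.*

*Proof.* The function $F(t)=\min(|t|,\theta)$ is 1-Lipschitz, and $\mathbb EF(\mu(\xi))\ge\theta p$. By symmetrization and contraction,

$$\sup_{\mu\in\mathcal M}\Big(\mathbb EF(\mu(\xi))-\frac1m\sum_jF(\mu(\xi_j))\Big)$$

has mean at most $2W/\sqrt m\le\theta p/4$. Changing one $\xi_j$ changes it by at most $\theta/m$. Apply the bounded differences inequality with deviation $\theta p/4$. □

**Setup.** Let $\theta,p$ be as in Lemma 1. Choose a constant $L_0$ with $\mathbb P(L>L_0)\le p/2$, and put $\xi=\phi\,\mathbf 1\{L\le L_0\}$. Lemma 1 holds for $\xi$ with $p/2$ in place of $p$.

Let $c_*\in(0,1)$ be a small constant, chosen below. If $m<1/c_*$, the theorem holds with $v=0$. Otherwise, let $J\ge0$ be the largest integer for which $h=2^{-J}$ satisfies $h^{-D}\le c_*m$. Then $h\asymp m^{-1/D}$ and $1/m\le h$. Define

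$$\mathcal M=\{\mu:\|\mu\|_{H^{-r}}=1,\ \|\mu\|_{TV}\le h^{-r}\}.$$

We show that $W\lesssim h^{-D/2}$, with a constant independent of $c_*$. We use the uniformly convergent expansion $G=P_JG+\sum_{i\ge J}\Delta_iG$.

**Low frequencies.** For $\mu\in\mathcal M$, we have $|\mu(P_JG)|\le\|P_JG\|_{H^r}$. By (1),

$$\mathbb E\|P_JG\|_{H^r}^2\le\mathbb E\|P_J\phi\|_{H^r}^2\le\sum_{k\le2/h}(1+k)^{2r}\tilde\lambda_kN_k\lesssim h^{-D}.$$

**High frequencies.** Fix $i\ge J$, and put $\delta=2^{-i}\le h$ and $q=4r$. By (2) and (3),

$$\mathbb E|\Delta_i\xi(x)|^2\lesssim\delta^{2s+1},\qquad|\Delta_i\xi(x)|\lesssim\delta^s.$$

Hence $\mathbb E|\Delta_i\xi(x)|^q\lesssim\delta^{qs+1}$. Rosenthal's inequality, with $\delta\le h$ and $1/m\le h$, gives

$$\mathbb E|\Delta_iG(x)|^q\lesssim\delta^{qs+q/2}+m^{1-q/2}\delta^{qs+1}\lesssim\delta^{qs}h^{q/2}.$$

Integrating in $x$, we get $\mathbb E\|\Delta_iG\|_{L^q}\lesssim\delta^sh^{1/2}$.

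The polynomial $\Delta_iG$ has degree at most $2^{i+2}$, so $\mu(\Delta_iG)=\langle P_{i+2}\mu,\Delta_iG\rangle_{L^2}$. For $\mu\in\mathcal M$,

$$\|P_{i+2}\mu\|_{L^1}\lesssim h^{-r},\qquad\|P_{i+2}\mu\|_{L^2}\lesssim\delta^{-r}.$$

Let $q'$ be the conjugate exponent of $q$. Interpolation gives

$$\|P_{i+2}\mu\|_{L^{q'}}\lesssim(h^{-r})^{1-2/q}(\delta^{-r})^{2/q}=h^{-r}(h/\delta)^{1/2}.$$

By Hölder's inequality,

$$\mathbb E\sup_{\mu\in\mathcal M}|\mu(\Delta_iG)|\lesssim h^{-r}(h/\delta)^{1/2}\,\delta^sh^{1/2}=h^{-D/2}(\delta/h)^{s-1/2}.$$

Since $s\ge1$, the sum over $i\ge J$ is $O(h^{-D/2})$.

**Duality.** We have shown that $W\le C\sqrt{c_*m}$, so Lemma 2 applies for small $c_*$. Every measure either satisfies $\|\mu\|_{H^{-r}}\le h^r\|\mu\|_{TV}$ or is a multiple of an element of $\mathcal M$. Also $|\mu(\xi_j)|\le|\mu(\phi_j)|$. So, with probability at least $1-e^{-cm}$, all $\mu$ satisfy

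$$\|\mu\|_{H^{-r}}\le\frac Cm\sum_{j=1}^m|\mu(\phi_j)|+h^r\|\mu\|_{TV}.\tag{5}$$

The right side of (5) is the support function of

$$\mathcal K=\Big\{\frac1m\sum_jv_j\phi_j+e:\ |v_j|\le C,\ e\in C(\mathbb S),\ \|e\|_\infty\le h^r\Big\}.$$

This set is convex. It is closed in $C(\mathbb S)$, being the sum of a compact set and a closed set. The left side of (5) is the support function of the unit ball of $H^r$. By Hahn–Banach separation, that ball is contained in $\mathcal K$. □

## D Proof of Proposition 1

Given the $w_i$, the fields $\hat Z_j$ are i.i.d. centered Gaussian. Take a $\delta$-net of $N\lesssim\delta^{-D}$ points. Let $\hat\Sigma$ be the conditional covariance matrix of $\hat Z_j$ on the net, and let $\Sigma$ be the covariance matrix of $Z_j$ there. Each entry of $\hat\Sigma-\Sigma$ is an average of $M$ independent centered variables of bounded variance. Hence $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm tr}\lesssim N^{3/2}M^{-1/2}$.

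Independently for each $j$, couple the values on the net as $\hat\Sigma^{1/2}g_j$ and $\Sigma^{1/2}g_j$, with $g_j$ standard Gaussian. Extend both fields using their conditional laws. By the Powers–Størmer inequality, $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_F^2\le\|\hat\Sigma-\Sigma\|_{\rm tr}$.

The conditional variance of $\hat Z_j(x)-\hat Z_j(x')$ is at most $C|x-x'|^2M^{-1}\sum_i|w_i|^{2s}$. By Kolmogorov's criterion, each moment of $\|\hat Z_j\|_{C^{1/2}}$ is bounded uniformly in $M$. The same holds for $Z_j$. Therefore

$$\big(\mathbb E\|\hat Z_j-Z_j\|_\infty^2\big)^{1/2}\lesssim\delta^{1/2}+N^{3/4}M^{-1/4}.$$

Take $\delta=M^{-1/(3D+2)}$. The inequality $|a_s(u)-a_s(u')|\le s(|u|+|u'|)^{s-1}|u-u'|$ and Cauchy–Schwarz give

$$\mathbb E\|c_sa_s(\hat Z_j)-\phi_j\|_\infty\lesssim M^{-1/(6D+4)}.$$

Now use the output weights of Theorem 1 in the finite network. The error increases by at most $C\|f\|_{H^r}$ times the average of these $m$ distances. If $M\ge m^{(6D+4)(1+r/D)}$, Markov's inequality bounds that average by $m^{-r/D}$, except with probability $C/m$. □

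## E Proof of Theorem 2

**(a)** Take $4m$ orthonormal harmonics in $H^r_*$ of degree $O(m^{1/D})$. The squared norms of their $L^2$ projections onto $V$ sum to at most $m$. So at least half of them have $L^2$ distance at least $2^{-1/2}$ from $V$. By averaging, one fixed harmonic has this property with probability at least $1/2$. Its $H^r$ norm is $O(m^{r/D})$, and normalizing it proves the claim.

**(b)** For $w\in\mathbb R^d$, define $T\mu(w)=\int a_s(w^\top x)\,d\mu(x)$. We identify a function with the measure having that density. On $L^2(\mathbb S)$, the operator $T$ is diagonal in spherical harmonics, and $T^2$ is a constant multiple of the integral operator of $\kappa_s$. By (1), $T$ is an isomorphism from the $L^2$ functions of parity $(-1)^{s+1}$ onto $H^r_*$.

Write $w=(w',w_d)$, and let $\mathcal C_\rho=\{w:|w'|<\rho|w_d|\}$ for $0<\rho\le1$. Fix a smooth $g_1\in H^r_*$ that is supported in $\mathcal C_1$ and equals $1$ at $(0,\dots,0,1)$. Extend it to $\mathbb R^d$ so that it is positively homogeneous of degree $s$. Then $g_1=T\mu_1$ for a fixed finite measure $\mu_1$.

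Let $A=\operatorname{diag}(1,\dots,1,\rho)$. Let $\mu_\rho$ be the image of $|Ax|^s\,d\mu_1(x)$ under $x\mapsto Ax/|Ax|$. Then $\|\mu_\rho\|_{TV}\le\|\mu_1\|_{TV}$, and homogeneity gives

$$g_\rho(w):=T\mu_\rho(w)=g_1(w',\rho w_d).$$

This function vanishes outside $\mathcal C_\rho$. It is at least $c\rho^s$ on a cap of radius $c\rho$ about $(0,\dots,0,1)$. Hence $\|g_\rho\|_{L^2}\gtrsim\rho^{s+D/2}=\rho^{r-1/2}$.

Put $f=Tg_\rho/\|g_\rho\|_{L^2}$. Then $f\in H^r_*$ and $\|f\|_{H^r}\lesssim1$. Fubini's theorem gives $\mu_\rho(f)=\|g_\rho\|_{L^2}$. If no $w_j$ lies in $\mathcal C_\rho$, then $\mu_\rho$ annihilates $V$, and so

$$\inf_{g\in V}\|f-g\|_\infty\ge\frac{\mu_\rho(f)}{\|\mu_\rho\|_{TV}}\gtrsim\rho^{r-1/2}.$$

For $\rho=cm^{-1/D}$, there are $2m$ disjoint rotated copies of $\mathcal C_\rho$. At least $m$ of them contain no $w_j$, so some fixed copy is empty with probability at least $1/2$. Rotate and normalize $f$ accordingly. □

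## F Proof of Theorem 3

A double cap is the union of a cap and its antipode. Fix $32m$ disjoint double caps of radius $h\asymp m^{-1/D}$, indexed by $a$. Put $N=4\lceil\log_2(2n)\rceil$. For $0\le b\le N$, let $B_{a,b}$ be the concentric double cap of radius $\frac h2(1+\frac bN)$. Let $n_{a,b}$ be the number of inputs in it.

For $1\le b\le N$, take a smooth cutoff $\psi_{a,b}\in H^r_*$ that is supported in $B_{a,b}$, with $|\psi_{a,b}|\le1$ everywhere and $|\psi_{a,b}|=1$ on $B_{a,b-1}$. We can arrange that its derivatives of order $k$ are $O((N/h)^k)$. Interpolating between integer orders gives

$$\|\psi_{a,b}\|_{H^r}\lesssim h^{D/2}(N/h)^r=h^{-\nu}N^r.$$

Call $(a,b)$ *good* if

$$\sum_{i:\,x_i\in B_{a,N}}\mathbf H_{ii}\le\frac18\qquad\text{and}\qquad n_{a,b}\le2n_{a,b-1}.$$

Since $\operatorname{tr}\mathbf H\le m$, the first condition fails for at most a quarter of the indices $a$. For each $a$, the second fails for at most $1+\log_2n\le N/4$ indices $b$. So at least half of the pairs are good.

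Fix a good pair, and write $\psi=\psi_{a,b}$ and $u=(\psi(x_i))_{i\le n}$. We claim that $\|Su-\psi\|_\infty\ge1/2$. If $n_{a,b}=0$, then $u=0$ and the claim is immediate. Otherwise $n_{a,b-1}\ge1$. The principal submatrix of $\mathbf H$ on the support of $u$ is positive semidefinite with trace at most $1/8$. Hence

$$|\mathbf Hu|^2\le u^\top\mathbf Hu\le\tfrac18|u|^2\le\tfrac14n_{a,b-1}.$$

Some input $x_i\in B_{a,b-1}$ therefore has $|(Su)(x_i)|\le1/2$, while $|\psi(x_i)|=1$. This proves the claim.

For the two targets $\pm\psi/\|\psi\|_{H^r}$ and the same noise vector $\epsilon$, the errors are

$$\pm\frac{Su-\psi}{\|\psi\|_{H^r}}+S\epsilon+f_0 .$$

At least one of them has uniform norm at least $1/(2\|\psi\|_{H^r})\gtrsim h^\nu N^{-r}$.

Thus, in every realization, the rule has this error on at least a quarter of the deterministic family $\{\pm\psi_{a,b}/\|\psi_{a,b}\|_{H^r}\}$. Averaging over the family completes the proof. □

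## G Proof of Theorem 4

Put $\varsigma=n^{-\nu/(2r)}$. Let $\mathbf K$ and $\mathbf K_m$ be the infinite and finite width kernel matrices, and write $g(X)=(g(x_i))_{i\le n}$. Let $\|g\|_m$ be the finite width RKHS norm. It is the least value of $(\frac1m\sum_jv_j^2)^{1/2}$ over representations $g=\frac1m\sum_jv_j\phi_j$.

**Step 1: the inputs.** The information gain is a concave function of the empirical covariance operator, and rotating the inputs does not change it. Averaging over rotations gives

$$\gamma(n)\le\tfrac12\sum_kN_k\log(1+n\tilde\lambda_k/\lambda^2)\lesssim n^{D/(2r)}.$$

As in Srinivas et al. (2010) and Vakili et al. (2021), the greedy rule gives

$$n\|\sigma_n\|_\infty^2\le\sum_{i\le n}\sigma_{i-1}^2(x_i)\lesssim\gamma(n).$$

Hence $\|\sigma_n\|_\infty\lesssim\varsigma$. The posterior covariance is the reproducing kernel for the squared norm $\|g\|_{\mathcal H_l}^2+\lambda^{-2}|g(X)|^2$. So

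$$g(x)^2\lesssim\varsigma^2\big(\|g\|_{H^r}^2+|g(X)|^2\big)\qquad\text{for all }g\in H^r.$$

Apply this to a bump of height one and radius $h$, whose squared $H^r$ norm is $O(h^{-2\nu})$. Take $h=C_1n^{-1/(2r)}$ with a large constant $C_1$. It follows that every cap of radius $h$ contains at least $c\varsigma^{-2}$ inputs.

**Step 2: the kernel matrices.** Apply Lemma 2 with $\xi=\phi$ and

$$\mathcal M=\Big\{\sum_i\alpha_i\delta_{x_i}:\ \alpha^\top\mathbf K\alpha=1,\ \lambda^2|\alpha|^2\le1\Big\}.$$

These measures have $H^{-r}$ norm of order one, so Lemma 1 supplies the small ball condition. By Cauchy–Schwarz,

$$W^2\le2\operatorname{tr}\big(\mathbf K(\mathbf K+\lambda^2\mathbf I)^{-1}\big)\le4\gamma(n)=o(m).$$

So, with probability at least $1-e^{-cm}$, we have $\alpha^\top\mathbf K_m\alpha\ge c$ throughout $\mathcal M$. Any $\alpha$ that cannot be rescaled into $\mathcal M$ satisfies $\alpha^\top\mathbf K\alpha\le\lambda^2|\alpha|^2$. Therefore

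$$\mathbf K+\lambda^2\mathbf I\preceq C(\mathbf K_m+\lambda^2\mathbf I).\tag{6}$$

**Step 3: high frequencies.** Let $J$ be the largest integer with $2^{J+1}h\le1/2$. Except with probability $1/m$, all neurons satisfy $\|Z_j\|_{C^s}^s\le\Lambda:=C(\log m)^{s/2}$. Set to zero any neuron that violates this bound. By (2) and (3), the variables $|(I-P_J)\phi_j(x)|^2$ then have mean $O(h^{2s+1})$ and are bounded by $C\Lambda^2h^{2s}$. By Chernoff's bound, the inequality

$$\frac1m\sum_j|(I-P_J)\phi_j(x)|^2\le Ch^{2\nu}\tag{7}$$

fails at a given $x$ with probability at most $\exp(-cmh/\Lambda^2)$. The assumption on $m$ gives $mh/\Lambda^2\gtrsim\log n\,\log m$.

Since $P_J$ is bounded on $L^\infty$ and commutes with rotations, the functions $(I-P_J)\phi_j$ are $C\Lambda$-Lipschitz. A net of mesh $h^\nu/\Lambda$ has size polynomial in $m$. A union bound over this net shows that (7) holds for all $x$, with a larger $C$, except with probability $C/m$.

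**Step 4: a sampling inequality.** Let $e=u+g$, where $u\in H^r$ and $g$ is in the span of the neurons. By (2), (7) and Cauchy–Schwarz,

$$\|(I-P_J)e\|_\infty\lesssim\varsigma\,(\|u\|_{H^r}+\|g\|_m).$$

By Bernstein's inequality, $|P_Je|\ge\frac12\|P_Je\|_\infty$ throughout the cap of radius $h$ about a maximum of $|P_Je|$. By Step 1, this cap contains an input with $|e(x_i)|\lesssim\varsigma|e(X)|$. Therefore

$$\|e\|_\infty\lesssim\varsigma\,\big(\|u\|_{H^r}+\|g\|_m+|e(X)|\big).\tag{8}$$

**Step 5: bias and noise.** Write $\hat f_{n,m}=Sf(X)+S\epsilon$, and put $g=Sf(X)$. The formula for the minimum of the ridge objective, together with (6), gives

$$\begin{aligned}\|g\|_m^2+\lambda^{-2}|f(X)-g(X)|^2&=f(X)^\top(\mathbf K_m+\lambda^2\mathbf I)^{-1}f(X)\\&\lesssim f(X)^\top(\mathbf K+\lambda^2\mathbf I)^{-1}f(X)\le B^2.\end{aligned}$$

Applying (8) to $f-g$ gives $\|f-g\|_\infty\lesssim\varsigma$.

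For any $y\in\mathbb R^n$, we have $\|Sy\|_m\le|y|/\lambda$ and $|(Sy)(X)|\le|y|$. So (8) gives $\|Sy\|_\infty\lesssim\varsigma|y|$. Conditionally on the network, each $(S\epsilon)(x)$ is therefore $C\varsigma$-sub-Gaussian.

The function $S\epsilon$ is $C\Lambda|\epsilon|$-Lipschitz, and $|\epsilon|^2\le R^2nm$ except with probability $1/m$. A union bound over a net of size polynomial in $m$ gives $\|S\epsilon\|_\infty\lesssim\varsigma\sqrt{\log m}$, except with probability $C/m$. Adding the bias and noise bounds proves the theorem. □
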